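# A sharp trade-off between regret and final error for transitions from Adam to SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DSTAdam algorithm of Zeng, Liu, Jiang and Xu moves from Adam to SGD while its learning rate decreases linearly to a positive floor. Its guarantee is a regret bound, but its output is the final iterate. We show that no tuning makes both optimal. Consider 1-Lipschitz convex losses on sets of Euclidean diameter at most one, a known horizon $T$, and dimension $d\ge 4T\log T$. The product of the worst-case regret and the worst-case final error is at least $(\frac1{16}-o(1))\log T$ for two classes of methods whose step sizes are computed from gradients alone. The first class allows arbitrary non-increasing coordinate-wise step sizes, with preset momentum parameters bounded away from one. The second allows non-monotone step sizes and arbitrary nonnegative momentum weights, but requires equal steps in all coordinates when all gradient entries have equal magnitude. It contains Adam, AdaBound and DSTAdam. Varying the floor attains the whole trade-off up to constants. For plain SGD, the best constant for the linear schedule is $\frac18$, and a final cooldown of $\sqrt T$ steps attains $\frac1{16}$.

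## 1. Introduction

Most neural networks are trained by stochastic gradient descent (SGD) [1] or by an adaptive method such as AdaGrad [2], Adam [3] or AMSGrad [4]. Transition methods use both in one run. Keskar and Socher [5] switch from Adam to SGD at a chosen moment. Luo et al. [6] clip the learning rates of Adam between two converging bounds, and Savarese [7] corrected their regret analysis. Zeng et al. [8] proposed DSTAdam, which scales the learning rate of Adam toward an SGD rate that falls linearly from $r_u$ to a floor $r_l$. Their regret bound assumes non-increasing step sizes, and their estimate of its leading term is proportional to $\sqrt T/r_l$. The bound thus favors a high floor, whereas their experiments use $r_l/r_u=10^{-3}$.

A separate line of work studies the final iterate. Steps of size $1/\sqrt t$ give the optimal regret $\mathcal O(\sqrt T)$ [9], but their final error is of order $\log T/\sqrt T$ [10, 11]. Li et al. [12] extended this lower bound to constant momentum with polynomial steps. Jain et al. [13] removed the logarithm with a schedule that depends on $T$, and linear decay to zero does the same [14, 15]. Kornowski and Shamir [16] recently proved that $\sqrt{\log T/T}$ is the best rate for preset schedules that do not depend on $T$. These lower bounds concern particular schedules or an unknown horizon. They leave open whether a method that knows $T$ and adapts to the gradients can have optimal regret and optimal final error together.

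In this paper, we answer this question negatively for two broad classes of methods, in Euclidean geometry and dimension $d\ge4T\log T$. Within these classes, the least final error compatible with regret $R\ge C_0\sqrt T$ has order
$$\frac1{\sqrt T}+\frac{\log T}{R}.$$
It equals $(1+o(1))\log T/(16R)$ when $\sqrt T\ll R\ll\sqrt T\log T$. Thus every regret-optimal method in the classes pays the logarithm of [11], and an optimal final iterate costs regret $\Omega(\sqrt T\log T)$. The floor $r_l$ selects the point on this curve.

The hard objective is based on that of Harvey et al. [11], adapted to other settings in [12, 16]. The one-dimensional tests showing that very small or very large steps cause regret follow Streeter and McMahan [17]. The upper bound uses the moving reference point of Zamani and Glineur [14] and a momentum identity of Alacaoglu et al. [18]. To reach adaptive methods, we fix the gradients first, which fixes the step sizes, and choose the feasible set afterwards. Some feasible sets show that the steps must be large. On another, the same gradients come from a single convex function whose final value is large.

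## 2. Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Products, quotients and inequalities of vectors are element-wise. We write $\Pi_{\mathcal F,M}(y)=\arg\min_{x\in\mathcal F}\|M^{1/2}(x-y)\|$, and $\operatorname{Clip}(y,0,u)$ for the projection of $y$ onto $[0,u]$. Logarithms are natural, and $o(1)$ refers to $T\to\infty$. The $k$-th round from the end is $t_k=T+1-k$.

**Optimization problem.** An instance consists of a compact convex set $\mathcal F\subset\mathbb R^d$ of diameter at most 1, a point $\theta_1\in\mathcal F$, and convex 1-Lipschitz functions $f_t$ on $\mathbb R^d$. In round $t$, the method receives an arbitrary $g_t\in\partial f_t(\theta_t)$. Its worst-case regret and final error are
$$\mathcal R=\sup\Big\{\sum_{t=1}^Tf_t(\theta_t)-\min_{\theta\in\mathcal F}\sum_{t=1}^Tf_t(\theta)\Big\},\qquad
\mathcal E=\sup\Big\{f(\theta_{T+1})-\min_{\theta\in\mathcal F}f(\theta)\Big\}.$$
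The first supremum is over all instances, and the second is over those with $f_1=\dots=f_T=f$. For diameter $D$ and Lipschitz constant $G$, rescaling multiplies both quantities by $DG$.

**Two classes of methods.** Algorithm 1 is the generic framework of [4, 8] with nonnegative averaging weights. As in that framework, the step sizes depend on the instance only through the gradients.

> **Algorithm 1. Generic framework**
>
> For $t=1,\dots,T$:
> 1. Receive $g_t$.
> 2. Compute scalars $w_{t,1},\dots,w_{t,t}\ge0$ and a vector $\eta_t\in(0,\infty)^d$ from $T,d,g_1,\dots,g_t$.
> 3. Set $m_t=\sum_{s\le t}w_{t,s}g_s$ and $\theta_{t+1}=\Pi_{\mathcal F,\operatorname{diag}(\eta_t^{-1})}(\theta_t-\eta_tm_t)$.

A method has **type M** (monotone) if $\eta_t\le\eta_{t-1}$ for every gradient sequence, and $m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t$ with $m_0=0$ and preset $\beta_{1t}\in[0,\beta_1]$. Here $\beta_1<1$ does not depend on $T$. The monotonicity requirement is condition (C2) of [8].

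A method has **type S** (symmetric) if the entries of $\eta_t$ are equal whenever all entries of $g_1,\dots,g_t$ have the same absolute value. Nothing else is required of its steps or weights.

*Table 1. Examples. Any convention that keeps the steps finite when a second moment vanishes is allowed.*

| Method | Type |
|---|---|
| DSTAdam with any transition, momentum and learning-rate schedules | S |
| Adam, AMSGrad, AdaGrad, and AdaBound with preset scalar bounds | S |
| Momentum SGD with any positive scalar step computed from the gradients | S |
| Any coordinate-wise rule followed by a running minimum, with momentum as in type M | M |

## 3. DSTAdam with a final cooldown

Algorithm 2 is DSTAdam with $r_u=1$, transition weight $\rho^t$, the usual stabilizer $\epsilon$, and an extra factor $\chi_t$ that acts in the last $n$ rounds. The choice $n=1$ gives the schedule analyzed in [8].

> **Algorithm 2. DSTAdam with a final cooldown**
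>
> **Input:** $\alpha,\epsilon>0$; $\rho,\beta_1,\beta_2\in[0,1)$; a floor $r_l\in(0,1]$; an integer $n\ge1$. Set $m_0=v_0=0$.
>
> For $t=1,\dots,T$:
> 1. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 2. $r_t=r_l+(1-r_l)(1-t/T)$ and $\chi_t=\min\{1,(T+1-t)/n\}$.
> 3. $\hat\eta_t=\rho^t\alpha/(\sqrt{v_t}+\epsilon)+(1-\rho^t)r_t$ and $\eta_t=\chi_t\hat\eta_t/\sqrt t$.
> 4. $\theta_{t+1}=\Pi_{\mathcal F,\operatorname{diag}(\eta_t^{-1})}(\theta_t-\eta_tm_t)$.

**Remark 3.1.** Algorithm 2 has type S, and it also has type M when $\rho=0$. The cooldown exploits the fact that the last $\sqrt T$ rounds can add at most $\sqrt T$ to the regret, however small their steps are.

## 4. Analysis of the trade-off

The two theorems are proved in Appendices A and B, and the corollaries in Appendix C.

**Theorem 4.1.** *Let $d\ge4T\log T$. Every method of type M or type S satisfies*
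$$\mathcal R\,\mathcal E\ \ge\ \Big(\frac1{16}-o(1)\Big)\log T.$$
*The $o(1)$ term depends only on $T$ and, for type M, on $\beta_1$.*

**Theorem 4.2.** *Fix $\alpha,\epsilon,\rho,\beta_1,\beta_2$ independently of $T$. For all sufficiently large $T$, all $d$, all $r_l\in[1/\log T,1]$ and all $1\le n\le\sqrt T$, Algorithm 2 satisfies*
$$\mathcal R\le\frac{\sqrt T}{2r_l}+C\sqrt T,\qquad
\mathcal E\le\frac{\kappa\,r_l\log(T/n)}{4\sqrt T}+\frac C{\sqrt T}.$$
*The constants $C$ and $\kappa$ depend only on $\beta_1$, and $\kappa=1$ when $\beta_1=0$.*

Together, these results determine the trade-off.

**Corollary 4.1.** *Let $d\ge4T\log T$. Let $\mathcal E^*(R)$ be the infimum of $\mathcal E$ over methods of type M (with a fixed bound $\beta_1$) or type S that have $\mathcal R\le R$. There is an absolute constant $C_0$ such that, for large $T$ and $R\ge C_0\sqrt T$,*
$$\mathcal E^*(R)=\Theta\Big(\frac1{\sqrt T}+\frac{\log T}R\Big).$$
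*Algorithm 2 attains this order with $n=1$. If $R/\sqrt T\to\infty$ and $R=o(\sqrt T\log T)$, then*
$$\mathcal E^*(R)=(1+o(1))\frac{\log T}{16R},$$
*and Algorithm 2 attains this value with $\beta_1=0$ and $n=\lfloor\sqrt T\rfloor$.*

**Corollary 4.2.** *Let $d\ge4T\log T$. Consider projected SGD without momentum, with preset positive steps that are non-increasing and convex in $t$. The infimum of $\mathcal R\mathcal E$ over these methods is $(\frac18+o(1))\log T$. It is attained asymptotically by the steps $r_t/\sqrt t$ with $r_u=1$ and $r_l=(\log T)^{-1/2}$.*

The SGD schedule of [8] is therefore asymptotically optimal for this product among convex schedules. The best method of type M or S improves on it by exactly a factor of two.

**Remark 4.1.** Theorem 4.1 uses noiseless instances, so it also applies when stochastic gradients are allowed. Some growth of $d$ is necessary, since constant steps have final error $\mathcal O(1/\sqrt T)$ in fixed dimension [19]. The theorem does not cover rules that read the iterates or function values, or coordinate-wise rules that are neither monotone nor symmetric. It also excludes iterate averaging, whose error is at most $\mathcal R/T$. Theorem 4.2 keeps $\rho$ fixed, so it does not cover the empirical choice $\rho^T=10^{-8}$ of [8], although Theorem 4.1 does.

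## 5. Conclusion

For monotone and symmetric methods in high-dimensional Euclidean problems, the best product of regret and final error is $(\frac1{16}+o(1))\log T$. Lowering the floor of DSTAdam trades regret for final accuracy at the optimal order, and a short cooldown gives the optimal constant when there is no momentum. Whether the lower bound holds for every method in Algorithm 1 remains open.

## Appendix A. Proof of Theorem 4.1

We need six lemmas. The first two apply to every method, the next two to type M, and the last two to type S. Throughout, $T$ is sufficiently large.

**Lemma A.1** (classical; see [20] for the second bound). *Every method in Algorithm 1 with $d\ge T+1$ has $\mathcal R\ge\sqrt T/4$ and $\mathcal E\ge1/\sqrt{T+1}$.*

*Proof.* On a segment of length one, use linear losses with independent uniform signs $\varepsilon_t$ as slopes. The expected regret is $\frac12\mathbb E|\sum_t\varepsilon_t|\ge\sqrt T/4$.

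For the second bound, take $\mathcal F=[0,(T+1)^{-1/2}]^{T+1}\times\{0\}$, $\theta_1=0$ and $f(x)=\max_{j\le T+1}(-x_j)$. Return $g_t=-e_t$. The coordinates $j\ge t$ of $\theta_t$ vanish, so this is a valid subgradient and $f(\theta_{T+1})=0$. The minimum of $f$ on $\mathcal F$ is $-(T+1)^{-1/2}$. ∎

If $\mathcal R>\sqrt T\log T$, Lemma A.1 already gives $\mathcal R\mathcal E\ge(1-o(1))\log T$. We may therefore assume
$$\sqrt T/4\le\mathcal R\le\sqrt T\log T.\tag{A.1}$$
Put $K_0=\lceil\sqrt T\log^4T\rceil$ and $K=\lfloor T/\log^4T\rfloor$, so that $\log(K/K_0)=(\frac12-o(1))\log T$.

Fix vectors $g_1,\dots,g_T$ in the unit ball. They determine all $\eta_t$ and $w_{t,s}$, and linear losses produce these gradients on any feasible set. For a unit vector $x$, define
$$\eta_t(x)=\Big(\sum_i x_i^2/\eta_{t,i}\Big)^{-1}.$$
Call an orthonormal family $(x_k)$ *compatible* if it is also orthogonal for every metric $\operatorname{diag}(\eta_t^{-1})$. This holds if the vectors have disjoint supports, or if every $\eta_t$ has equal entries.

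For a compatible family, the projection onto the box $\mathcal F=\{\sum_ky_kx_k:0\le y_k\le u_k\}$ separates over $k$. Writing $\theta_t=\sum_ky_{t,k}x_k$, we get
$$y_{t+1,k}=\operatorname{Clip}\Big(y_{t,k}-\eta_t(x_k)\sum_{s\le t}w_{t,s}\langle g_s,x_k\rangle,\ 0,\ u_k\Big).\tag{A.2}$$

**Lemma A.2.** *Let $(x_k)$ be a compatible family indexed by a subset of $\{1,\dots,T\}$. Let $a,c_k,u_k\ge0$ with $\sum_kc_k^2\le1$ and $\sum_ku_k^2\le1$. Suppose that*
$$\langle g_t,x_k\rangle=\begin{cases}0,&t<t_k,\\-a,&t=t_k,\\c_k,&t>t_k.\end{cases}\tag{A.3}$$
*Then $\mathcal E\ge\sum_kc_k\big(\min\{u_k,P_k\}-N_k\big)$, where*
$$P_k=a\sum_{t\ge t_k}\eta_t(x_k)w_{t,t_k},\qquad N_k=c_k\sum_{t>t_k}\eta_t(x_k)\sum_{t_k<s\le t}w_{t,s}.$$

*Proof.* Use the box above with $\theta_1=0$. Its diameter is at most one. Set $g_{T+1}=\sum_kc_kx_k$ and
$$f(\theta)=\max_{t\le T+1}\langle g_t,\theta\rangle.$$
This function is convex and 1-Lipschitz. By (A.3), it equals $\sum_kc_ky_k$ on the box, so its minimum there is zero.

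Feed the method $g_1,\dots,g_T$. By (A.2), $y_{t,k}=0$ whenever $t\le t_k$. Hence $\langle g_t,\theta_t\rangle=\sum_kc_ky_{t,k}=f(\theta_t)$, which shows that $g_t\in\partial f(\theta_t)$. This is therefore a valid run on $f$.

In (A.2), the upward increments of coordinate $k$ total $P_k$ and the downward increments total $N_k$. If clipping at $u_k$ never occurs, then $y_{T+1,k}\ge P_k-N_k$. Otherwise, counting from the last such clipping gives $y_{T+1,k}\ge u_k-N_k$. ∎

### Lemmas for type M

Implied constants in this part depend only on $\beta_1$.

**Lemma A.3.** *Assume (A.1) and type M. There are $\tau_0\le T/2$, gradients $g_1,\dots,g_{\tau_0}$, and unit vectors $x_1,\dots,x_T$ with disjoint supports, all orthogonal to these gradients, such that*
$$\eta_{\tau_0}(x_k)\le\eta^+=\mathcal O(\log T/\sqrt T)\quad\text{for every }k.$$

*Proof.* Let $\ell$ be the least positive integer with $\beta_1^\ell\le(1-\beta_1)/2$. Put $J=\lfloor T/(4\ell)\rfloor$, $\tau_0=2J\ell$ and $z=d^{-1/2}(1,-1,1,-1,\dots)$. In round $j\ell+1$, for $0\le j<2J$, give the pulse $(-1)^jz$. Give zero in all other rounds.

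Then $m_t=\mu_tz$ with $|\mu_t|\le1$. At a pulse, $\mu_t$ has the sign of that pulse, and
$$|\mu_t|\ge1-\beta_1-\beta_1^\ell\ge(1-\beta_1)/2.$$
Its sign does not reverse before the next pulse.

Consider the box of points $(y_iz_i)_{i\le d}$ with $0\le y_i\le u_i$, where $u_i=\frac{1-\beta_1}2\min\{1,\eta_{\tau_0,i}\}$. Its diameter is at most one. Start at $y=u$. Since $\eta_t\ge\eta_{\tau_0}$ for $t\le\tau_0$, each pulse sends every $y_i$ to the opposite endpoint, where it stays until the next pulse.

Each positive pulse thus costs $d^{-1}\sum_iu_i$, and each negative pulse costs zero. The gradients sum to zero, so $\mathcal R\ge Jd^{-1}\sum_iu_i$. By (A.1) and Markov's inequality, at least $d/2$ coordinates have $\eta_{\tau_0,i}=\mathcal O(\log T/\sqrt T)$.

At least $T$ of the pairs $\{2i-1,2i\}$ contain such a coordinate. Take the corresponding vectors $(e_{2i-1}+e_{2i})/\sqrt2$ as the $x_k$. They are orthogonal to $z$, and $\eta_{\tau_0}(x_k)$ is at most twice the smaller step in the pair. ∎

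We now extend these first $\tau_0$ gradients. The weights $w_{t,s}=(1-\beta_{1s})\prod_{s<j\le t}\beta_{1j}$ are preset and non-increasing in $t$, and $\sum_sw_{t,s}\le1$. For $K_0\le k\le K$, set
$$W_k=\sum_{t\ge t_k}w_{t,t_k}\le\frac1{1-\beta_1},\qquad a=1-\frac1{\log T},\qquad c_k=\frac{aW_k}{2k}.$$
For $t>\tau_0$, let $g_t$ be the vector in the span of $x_{K_0},\dots,x_K$ specified by (A.3). Its squared norm is at most $a^2+\mathcal O(1/K_0)\le1$. Since $t_K>\tau_0$, (A.3) holds in every round.

**Lemma A.4.** *Put $L=\lceil2\mathcal R\rceil$. On this gradient sequence,*
$$\eta_\tau(x_k)\ge\frac{1-o(1)}{2\mathcal R}$$
*uniformly for $K_0\le k\le K$ and $t_k\le\tau\le T-L$.*

*Proof.* Keep the gradients through round $\tau$. Then give $-x_k$ for $L$ rounds, and zero afterwards. Run the method on the segment $[0,1]x_k$ from zero, write $\theta_t=y_tx_k$, and compare with the point $x_k$.

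The first $\tau$ rounds contribute at least $-kc_k=-\mathcal O(1)$ to the regret. By (A.2), $y_{\tau+1}\le\eta^+W_k=o(1)$. Monotonicity and $\|m_t\|\le1$ give $y_{\tau+1+i}\le o(1)+i\,\eta_\tau(x_k)$. Hence
$$\mathcal R\ge-\mathcal O(1)+(1-o(1))L-\tfrac12L^2\eta_\tau(x_k).$$
Since $L=(2+o(1))\mathcal R$, the claim follows. ∎

### Lemmas for type S

One gradient sequence serves for all methods of this type. Let $N$ be the power of two in $[T,2T)$, and let $H_1,\dots,H_N$ be the rows of a Hadamard matrix of order $N$. Put
$$M=\lfloor d/N\rfloor\ge\log T,\qquad M'=\lceil M/\log T\rceil,\qquad\ell=\lceil\sqrt T\rceil.$$
Form $\sqrt d\,g_{t_k}$ by concatenating $M-M'$ copies of $H_k$, then $M'$ copies of $H_{\lceil k/\ell\rceil}$, then $d-MN$ ones. Thus
$$g_{t_k}=b\,\xi_k+\nu\,\zeta_{\lceil k/\ell\rceil}+\xi_0.$$
Here the $\xi_k$ with $k\ge1$ and the $\zeta_p$ together form an orthonormal family, and $\xi_0$ is orthogonal to all of them. The coefficients satisfy
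$$b^2=(M-M')N/d=1-o(1),\qquad\nu^2=M'N/d=\Theta(1/\log T).$$

Every gradient entry is $\pm d^{-1/2}$, so each $\eta_t$ may be treated as a scalar. Define the total weight given to $g_{t_k}$, and its partial sums, by
$$h_k=\sum_{t\ge t_k}\eta_tw_{t,t_k},\qquad S_k=h_1+\dots+h_k,\qquad S_0=0.$$

**Lemma A.5.** *Under (A.1), $S_k\ge(1-o(1))k/(2\mathcal R)$ uniformly for $K_0\le k\le T$.*

*Proof.* Put $J=\lceil(2\mathcal R/(\nu\ell))^2\rceil$, $\delta=\nu/\sqrt J$ and $X=\delta\ell J$. By (A.1), $J\to\infty$ and $J=\mathcal O(\log^3T)$. Consequently $X=(2+o(1))\mathcal R$ and $J\ell=o(K_0)$.

Block $p$ consists of the rounds $t_j$ with $\lceil j/\ell\rceil=p$. Let $A_p$ be the sum of its weights $h_j$. Blocks with larger indices occur earlier.

Set $P=\lfloor k/\ell\rfloor$, and fix $1\le p\le P-J+1$. The unit vector $x=-J^{-1/2}\sum_{i=0}^{J-1}\zeta_{p+i}$ has $\langle g_t,x\rangle=-\delta$ in blocks $p,\dots,p+J-1$, and $\langle g_t,x\rangle=0$ elsewhere.

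Run the method on $[0,1]x$ from zero, and write $\theta_t=y_tx$. During block $p+i$, (A.2) gives $y_t\le\delta\sum_{j=i}^{J-1}A_{p+j}$. Comparing with $x$, we obtain
$$\mathcal R\ge X-\delta^2\ell\sum_{j=0}^{J-1}(j+1)A_{p+j}.$$
Average over $p$. Since $\sum_pA_{p+j}\le S_k$ for each $j$, and $(P-J+1)\ell\ge k-J\ell$,
$$\mathcal R\ge X-\frac{X^2(1+1/J)}2\cdot\frac{S_k}{k-J\ell}.$$
Solving for $S_k$ proves the claim. ∎

**Lemma A.6.** *If $\sum_{k\le K}h_k^2\le1$, then for every integer $K_1\ge1$,*
$$\mathcal E\ge\frac{b^2}{4(1+1/K_1)}\sum_{k\le K}\frac{h_k}{K_1+k-1}.\tag{A.4}$$
*Otherwise $\mathcal E\ge1/(16\sqrt K)$.*

*Proof.* Given $a,c_1,\dots,c_K\ge0$, let $Q$ be the $K\times K$ lower triangular matrix with $Q_{kk}=-a$ and $Q_{kj}=c_k$ for $j<k$. Suppose that $\|Q\|\le b$. Choose orthonormal vectors $\xi_1',\dots,\xi_K'$ orthogonal to all the $\xi_k$ and $\zeta_p$, which is possible because $d\ge3T+1$. Following the dilation construction of [21], set
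$$x_k=\frac1b\sum_{j=1}^KQ_{kj}\xi_j+\sum_{j=1}^K\Big[(I-QQ^\top/b^2)^{1/2}\Big]_{kj}\xi_j'.$$
The Gram matrix of these vectors is $I$, and they satisfy (A.3). They are compatible because the steps are scalars. Hence, whenever $\|c\|,\|u\|\le1$, Lemma A.2 gives
$$\mathcal E\ge\sum_{k\le K}c_k\big(\min\{u_k,ah_k\}-c_kS_{k-1}\big).\tag{A.5}$$

*First case.* Take
$$a=\frac b{\sqrt{1+1/K_1}},\qquad c_k=\frac a{2(K_1+k-1)},\qquad u_k=h_k.$$
Then $\|c\|,\|u\|\le1$. To bound $\|Q\|$, we use a known property of the Cesàro matrix [22]. The vectors $\phi_i=e_i-\frac1{i-1}\sum_{j<i}e_j$, for $i\ge2$, are pairwise orthogonal because the entries of each sum to zero. Also $\|\phi_i\|^2=1+1/(i-1)$.

Form the matrix with rows $\phi_{K_1+1},\dots,\phi_{K_1+K}$, and delete its first $K_1$ columns. The resulting $K\times K$ matrix $\Phi$ has norm at most $\sqrt{1+1/K_1}$. Since $Q=-\frac a2(I+\Phi)$, we get $\|Q\|\le b$.

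Exchanging the sums in (A.5) gives $\mathcal E\ge\sum_kh_k\big(ac_k-\sum_{j>k}c_j^2\big)$. Finally, $\sum_{j>k}c_j^2\le a^2/(4(K_1+k-1))$, which proves (A.4).

*Second case.* Let $K'\le K$ be the first index with $\sum_{k\le K'}h_k^2>1$. Choose $0\le u_k\le h_k$ with $\|u\|=1$ and $u_k=0$ for $k>K'$. Take $a=\frac12$ and $c_k=u_k/(4\sqrt K)$.

The off-diagonal part of $Q$ has Frobenius norm at most $\frac14$, so $\|Q\|\le\frac34\le b$. For $k\le K'$, the Cauchy–Schwarz inequality gives $S_{k-1}\le\sqrt K$. Thus (A.5) is at least $\sum_kc_ku_k/4=1/(16\sqrt K)$. ∎

### Proof of Theorem 4.1

*Type M.* Use the sequence of Lemma A.4, and put $\bar\eta_k=\frac1k\sum_{t\ge t_k}\eta_t(x_k)$. Since $L=o(K_0)$, Lemmas A.3 and A.4 give
$$\frac{1-o(1)}{2\mathcal R}\le\bar\eta_k\le\eta^+\qquad(K_0\le k\le K).$$
Set $u_k=a\bar\eta_kW_k$. Then $\sum_ku_k^2=\mathcal O(K\log^2T/T)\le1$.

Both $\eta_t(x_k)$ and $w_{t,t_k}$ are non-increasing in $t$, so Chebyshev's sum inequality gives $P_k\ge u_k$. Also $N_k\le c_kk\bar\eta_k=u_k/2$. Lemma A.2 and $W_k^2\ge2W_k-1$ yield
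$$\mathcal E\ge\frac{a^2}4\sum_{k=K_0}^K\frac{\bar\eta_kW_k^2}k\ge\frac{1-o(1)}{8\mathcal R}\sum_{k=K_0}^K\frac{2W_k-1}k.$$

Let $B_k=\sum_{t=t_k}^T\prod_{j=t_k}^t\beta_{1j}$, which lies in $[0,\beta_1/(1-\beta_1)]$. We have $W_k=(1-\beta_{1t_k})(1+B_{k-1})$ and $B_k=\beta_{1t_k}(1+B_{k-1})$. Therefore $W_k-1=B_{k-1}-B_k$, and summation by parts gives $\sum_{k=K_0}^K(W_k-1)/k=\mathcal O(1/K_0)$. The last displayed sum is thus $\log(K/K_0)+o(1)=(\frac12-o(1))\log T$, as required.

*Type S.* In the second case of Lemma A.6, $\mathcal R\mathcal E\ge\frac1{64}\log^2T$, which suffices. In the first case, take $K_1=K_0$ in (A.4). The inequality $\sum_{k\ge j}(K_0+k)^{-2}\le(K_0+j-1)^{-1}$ and Lemma A.5 give
$$\mathcal E\ge\frac{1-o(1)}4\sum_{k\le K}\frac{S_k}{(K_0+k)^2}
\ge\frac{1-o(1)}{8\mathcal R}\sum_{k=K_0}^K\frac k{(K_0+k)^2}
=\frac{1-o(1)}{16\mathcal R}\log T.\qquad∎$$

## Appendix B. Proof of Theorem 4.2

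Put $\gamma_t=\chi_tr_t/\sqrt t$, a non-increasing sequence with $\sum_t\gamma_t\le2\sqrt T$. In this appendix, $h_k=\gamma_{t_k}$ and $S_k=h_1+\dots+h_k$. We first give the argument of [14] in a form that allows error terms.

**Lemma B.1.** *Let $f$ be convex and 1-Lipschitz, and let $\varepsilon_t\ge0$. Suppose that, for all $z\in\mathcal F$ and $t_N\le t\le T$,*
$$\gamma_t\big(f(\theta_t)-f(z)\big)\le\tfrac12\|\theta_t-z\|^2-\tfrac12\|\theta_{t+1}-z\|^2+\varepsilon_t.$$
*Then, for every $\sigma>0$,*
$$f(\theta_{T+1})-\min_{\mathcal F}f\le\sigma+\frac1{4S_N}+\sum_{k=1}^N\frac{\varepsilon_{t_k}}{2(\sigma+S_{k-1})}.$$

*Proof.* Define $\omega_T=\sqrt{2\sigma}$ and $\omega_{t-1}=\omega_t+\gamma_t/\omega_t$. Then $\omega_t^2\ge2(\sigma+S_{T-t})$. Let $z_{t_N-1}$ minimize $f$ on $\mathcal F$, and put
$$z_t=\frac{\omega_t}{\omega_{t-1}}z_{t-1}+\Big(1-\frac{\omega_t}{\omega_{t-1}}\Big)\theta_t.$$
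Convexity and this definition give
$$f(z_t)-f(z_{t-1})\le\frac{\gamma_t}{\omega_t^2}\big(f(\theta_t)-f(z_t)\big),\qquad
\frac{\theta_t-z_t}{\omega_t}=\frac{\theta_t-z_{t-1}}{\omega_{t-1}}.$$
Let $V_t=f(z_t)+\|\theta_{t+1}-z_t\|^2/(2\omega_t^2)$. The hypothesis with $z=z_t$ shows that $V_t\le V_{t-1}+\varepsilon_t/\omega_t^2$. To conclude, use $V_{t_N-1}\le\min_{\mathcal F}f+1/(4S_N)$ and
$$f(\theta_{T+1})\le f(z_T)+\|\theta_{T+1}-z_T\|\le V_T+\sigma.\qquad∎$$

**Proof of Theorem 4.2.** We have $|\hat\eta_{t,i}-r_t|\le\rho^t(\alpha/\epsilon+1)$ and $r_t\ge1/\log T$. For large $T$, it follows that
$$|\gamma_t/\eta_{t,i}-1|\le1/T\qquad\text{for all }i\text{ and all }t>\sqrt T.$$
Fix such a $t$, and write $\Delta_t=\theta_{t+1}-\theta_t$. Optimality of the projection gives $\langle m_t+\Delta_t/\eta_t,z-\theta_{t+1}\rangle\ge0$ for $z\in\mathcal F$. Taking $z=\theta_t$ and using $\|m_t\|\le1$ shows that $\|\Delta_t\|\le2\gamma_t$. For general $z$, we then get
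$$\gamma_t\langle m_t,\theta_{t+1}-z\rangle\le\langle\Delta_t,z-\theta_{t+1}\rangle+2\gamma_t/T.$$
Adding $-\gamma_t\langle m_t,\Delta_t\rangle\le\frac12\gamma_t^2+\frac12\|\Delta_t\|^2$ yields
$$\gamma_t\langle m_t,\theta_t-z\rangle\le\tfrac12\|\theta_t-z\|^2-\tfrac12\|\theta_{t+1}-z\|^2+\tfrac12\gamma_t^2+2\gamma_t/T.\tag{B.1}$$

*Regret.* The rounds outside $I=\{t:\sqrt T<t\le t_n\}$ contribute at most $2\sqrt T$. Divide (B.1) by $\gamma_t$ and sum over $I$. Since $\gamma_t$ is non-increasing and $\gamma_{t_n}\ge r_l/\sqrt T$,
$$\sum_{t\in I}\langle m_t,\theta_t-z\rangle\le\frac{\sqrt T}{2r_l}+\sqrt T+2.$$
As in [18], write $g_t=m_t+\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$. Summation by parts gives
$$\sum_{t\in I}\langle m_t-m_{t-1},\theta_t-z\rangle\le2+\sum_{t\in I}\|\Delta_t\|\le2+4\sqrt T.$$
The regret bound follows by convexity.

*Final error.* Let $f_t=f$, $t\ge T/2$ and $0\le j\le T/4$. Both $r_{t-j}/r_t$ and $\chi_{t-j}/\chi_t$ are at most $1+j$. Hence $\gamma_{t-j}\le2(1+j)^2\gamma_t$, and $\|\theta_t-\theta_{t-j}\|\le4j(1+j)^2\gamma_t$. Convexity and the Lipschitz bound give
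$$\langle g_{t-j},\theta_t-z\rangle\ge f(\theta_t)-f(z)-2\|\theta_t-\theta_{t-j}\|.$$
Sum these inequalities with weights $(1-\beta_1)\beta_1^j$. The lags $j>T/4$ cause an error of at most $2\beta_1^{T/4}\le1/T$. By (B.1), Lemma B.1 applies with $N=\lfloor T/2\rfloor$ and
$$\varepsilon_t=\frac\kappa2\gamma_t^2+\frac{3\gamma_t}T,\qquad
\kappa=1+16(1-\beta_1)\sum_{j\ge1}j(1+j)^2\beta_1^j.$$

Take $\sigma=1/\sqrt T$. For $k\le N$, the definition of $\gamma_t$ gives
$$\max\Big\{r_l,\frac k{2T}\Big\}\le\frac{\sqrt T\,h_k}{\min\{1,k/n\}}\le r_l+\frac{3k}T.$$
In particular, $S_N=\Omega(\sqrt T)$. Also $h_i\ge h_k/26$ for $k/2\le i\le k$, so $\sigma+S_{k-1}\ge kh_k/78$. The terms $3\gamma_t/T$ therefore contribute $\mathcal O(\log T/T)$, and
$$\mathcal E\le\mathcal O(T^{-1/2})+\frac\kappa4\sum_{k\le N}\frac{h_k^2}{\sigma+S_{k-1}}.$$
Each summand is at most $78h_k/k$. We split the sum into three ranges.

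- For $k\le2n$, we have $h_k/k=\mathcal O(1/(n\sqrt T))$. These terms total $\mathcal O(T^{-1/2})$.
- For $k>r_lT$, we have $h_k/k\le4T^{-3/2}$. These terms also total $\mathcal O(T^{-1/2})$.
- For $2n<k\le r_lT$, we have $S_{k-1}\ge r_l(k-n)/\sqrt T$. The summand is at most
$$\frac{(r_l+3k/T)^2}{r_l(k-n)\sqrt T}\le\frac1{\sqrt T}\Big(\frac{r_l}{k-n}+\frac{30}T\Big).$$
These terms total at most $(r_l\log(T/n)+30)/\sqrt T$.

This proves the bound on $\mathcal E$. ∎

## Appendix C. Proofs of the corollaries

**Proof of Corollary 4.1.** The lower bounds are Theorem 4.1 and Lemma A.1. For the upper bounds, apply Theorem 4.2 with $\beta_1=0$, $C_0=2C+1$ and
$$r_l=\max\Big\{\frac1{\log T},\ \frac{\sqrt T}{2(R-C\sqrt T)}\Big\}\le1.$$
Then $\mathcal R\le R$ and $r_l\le1/\log T+\sqrt T/R$, which gives the stated order with $n=1$.

If $\sqrt T\ll R\ll\sqrt T\log T$, then $r_l=(1+o(1))\sqrt T/(2R)$. With $n=\lfloor\sqrt T\rfloor$, the error is at most $(1+o(1))\log T/(16R)+C/\sqrt T$, and the second term is of lower order. ∎

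**Proof of Corollary 4.2.** These methods have type S, with $h_k=\eta_{t_k}$ non-decreasing and convex in $k$. As in Appendix A, we may assume (A.1) and $\sum_{k\le K}h_k^2\le1$, since otherwise $\mathcal R\mathcal E\ge(1-o(1))\log T$.

Monotonicity gives $h_{\lceil K/2\rceil}\le\sqrt{2/K}$. Convexity then gives $h_{K_0}-h_1=\mathcal O(K_0K^{-3/2})=o(1/\mathcal R)$. By Lemma A.5,
$$h_{K_0}\ge\frac{S_{K_0}}{K_0}\ge\frac{1-o(1)}{2\mathcal R}.$$
Hence $h_k\ge(1-o(1))/(2\mathcal R)$ for every $k$. Taking $K_1=\lceil\log T\rceil$ in (A.4) yields $\mathcal R\mathcal E\ge(\frac18-o(1))\log T$.

Conversely, $r_t/\sqrt t$ is a product of positive, non-increasing convex functions, so it has the same properties. Theorem 4.2 with $\rho=\beta_1=0$, $n=1$ and $r_l=(\log T)^{-1/2}$ gives $\mathcal R\mathcal E\le(\frac18+o(1))\log T$. ∎
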